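\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Direct evaluation of the mean cycle time\\ of a battery swapping and charging station}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a queueing model of a battery swapping and charging station with mean interarrival time $a$, swapping time $b$, charging time $c$, and $m$ battery packs. Krivulin and Garg found its mean cycle time to be $\max(a,b,(b+c)/m)$ by evaluating the Lyapunov exponent of a product of random tropical matrices. We give a short proof of this formula that works with the scalar recurrence itself. One induction shows that a sufficiently steep line lying above the arrival epochs, once shifted, also lies above the departure epochs. The formula then follows from the strong law of large numbers, without matrices, subadditive ergodic theory, or an assumption of finite variance. The same comparison proves the general result on block triangular matrices from which the formula was first derived. As an application, we find the mean cycle time of a station with a limited number of chargers.
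\end{abstract}

\section{Introduction}

At a battery swapping and charging station (BSCS), an electric vehicle (EV) exchanges its depleted battery pack (BP) for a charged one and leaves the old pack to be recharged. The throughput of such a station depends on the demand, on the speed of the equipment, and on the stock of BPs. Queueing models are used to make this dependence precise.

Tan et al.~\cite{Tan} studied the asymptotic performance of a BSCS modeled as a queueing network, and distinguished a mode limited by charging from a mode limited by swapping. Krivulin and Garg~\cite{KG} considered a station with $m$ BPs, constant swapping and charging times $b$ and $c$, and independent and identically distributed (i.i.d.) interarrival times with mean $a$ and finite variance. Their main result is that the mean cycle time equals
\begin{equation}
\lambda=\max(a,b,(b+c)/m).
\label{E-formula}
\end{equation}

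The proof in~\cite{KG} converts the model into a linear system of order $m+1$ in tropical (max-plus) algebra and obtains the existence of $\lambda$ from Kingman's subadditive ergodic theorem~\cite{Kingman}. The value of $\lambda$ comes from a lemma on block triangular matrices. This lemma rests on an inequality for matrix products, spectral bounds for matrix powers, and two estimates of expected maxima, one for i.i.d.\ variables and one for random walks. Related techniques were applied earlier to tandem queues by Krivulin and Nevzorov~\cite{KN} and to triangular matrices by Krivulin~\cite{Krivulin}.

Another route to~\eqref{E-formula} is through the work of Baccelli and Liu~\cite{Baccelli,BL}. In the form stated by Merlet~\cite[Theorem~3.3]{Merlet}, their theorem says that, under an integrability condition, the Lyapunov exponent of a stationary ergodic sequence of max-plus matrices is the largest of the exponents of its strongly connected components. This is more general than the lemma in~\cite{KG}. However, this route also needs the matrix representation, the existence theory for the exponents, and the spectral theory for the constant block, in addition to the proof of the theorem itself.

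In this paper, we derive~\eqref{E-formula} from one induction on the recurrence that defines the model. The whole proof consists of Lemma~\ref{L-bounds} and Theorem~\ref{T-main}. It yields the existence and the value of the limit together, and does not distinguish which term in~\eqref{E-formula} is the largest. The only outside results it uses are the strong law of large numbers and, for expected values, the bounded convergence theorem.

The comparison with a linear function is a classical device. Reiter~\cite{Reiter} related periodic schedules to maximum cycle ratios, and the longest-path potentials in Section~\ref{S-systems} are standard in that theory and in max-plus algebra~\cite{BCOQ}. Linear bounds on the input of a queue are basic to the network calculus of Cruz~\cite{Cruz} and Chang~\cite{Chang}. Our contribution is to observe that this device, with an intercept chosen separately for each sample path, is enough to prove the result of~\cite{KG}.

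Section~\ref{S-model} recalls the model. We obtain bounds on the departure epochs in Section~\ref{S-bounds} and deduce~\eqref{E-formula} in Section~\ref{S-cycle}. The later sections are not needed for this formula: Section~\ref{S-systems} proves the matrix lemma of~\cite{KG} by the same method, Section~\ref{S-example} treats a station with a limited number of chargers, and Section~\ref{S-conclusions} concludes.

\section{Queueing Model of the Station}
\label{S-model}

We follow the model and notation of~\cite{KG}. The station keeps $m\geq1$ BPs, which are all discharged at time zero and can be charged in parallel. EVs are served one by one in order of arrival. A swap takes time $b>0$, and a charge takes time $c>0$.

\subsection{Recurrence Equations}

Let the interarrival times $\alpha_{1},\alpha_{2},\ldots$ be nonnegative i.i.d.\ random variables (RVs) with finite mean $a$. Denote by $x(k)$ and $y(k)$ the arrival and departure epochs of the $k$th EV, and put $x(k)=y(k)=0$ for $k\leq0$. The $k$th swap needs the $k$th EV, a free swapping unit, and the recharged pack left $m$ swaps earlier (an initial pack if $k\leq m$). Thus, for $k\geq1$,
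\begin{equation}
\begin{aligned}
x(k)&=x(k-1)+\alpha_{k},\\
y(k)&=\max(x(k),\,y(k-1),\,y(k-m)+c)+b.
\end{aligned}
\label{E-model}
\end{equation}

\subsection{Performance Measure}

The mean cycle time is the limit of $y(k)/k$ as $k\to\infty$. It is obtained in~\cite{KG} both as a limit with probability one (w.p.~1) and as the limit of $\mathsf{E}y(k)/k$. We prove both statements and do not assume that either limit exists.

\section{Linear Bounds on Departure Epochs}
\label{S-bounds}

This section is deterministic. Put
\begin{equation*}
\mu=\max(b,(b+c)/m),
\end{equation*}
so that $\theta\geq\mu$ means that $b\leq\theta$ and $b+c\leq m\theta$.

\begin{lemma}
\label{L-bounds}
For every $k\geq1$, we have
\begin{equation}
y(k)\geq\max(x(k),k\mu).
\label{I-lower}
\end{equation}
If $\theta\geq\mu$ and $C\geq0$ are such that $x(j)\leq C+j\theta$ for $j=1,\ldots,k$, then
\begin{equation}
y(k)\leq C+(k+m)\theta.
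\label{I-upper}
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{E-model}, we have $y(j)\geq x(j)$, $y(j)\geq y(j-1)+b$, and $y(j)\geq y(j-m)+b+c$ for $j\geq1$. Iterating the last two inequalities gives $y(k)\geq kb$ and $y(k)\geq\lceil k/m\rceil(b+c)$, and~\eqref{I-lower} follows.

Put $L(j)=C+(j+m)\theta$. We show by induction that $y(j)\leq L(j)$ for $1-m\leq j\leq k$. For $j\leq0$, this holds because $y(j)=0$. For $j\geq1$, the epoch $y(j)$ is the largest of the three left-hand sides in
\begin{align*}
x(j)+b&\leq L(j)-m\theta+b,\\
y(j-1)+b&\leq L(j)-\theta+b,\\
y(j-m)+b+c&\leq L(j)-m\theta+b+c.
\end{align*}
The first inequality is the assumption on $x(j)$, and the other two are the induction hypothesis. Since $\theta\geq\mu$, each right-hand side is at most $L(j)$.
\end{proof}

\section{Evaluation of the Mean Cycle Time}
\label{S-cycle}

We can now prove the result of Krivulin and Garg, with no condition on the variance.

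\begin{theorem}
\label{T-main}
Let $\lambda=\max(a,b,(b+c)/m)$. Then $y(k)/k\to\lambda$ w.p.~1 and $\mathsf{E}y(k)/k\to\lambda$ as $k\to\infty$.
\end{theorem}

\begin{proof}
By the strong law of large numbers, $x(k)/k\to a$ w.p.~1. Fix a sample path on which this holds, and take any $\theta>\lambda=\max(a,\mu)$. Since $x(j)-j\theta\to-\infty$, there is a finite $C\geq0$ such that $x(j)\leq C+j\theta$ for all $j\geq1$. Lemma~\ref{L-bounds} yields
\begin{equation*}
\lambda\leq\liminf_{k\to\infty}\frac{y(k)}{k}\leq\limsup_{k\to\infty}\frac{y(k)}{k}\leq\theta.
\end{equation*}
Letting $\theta$ decrease to $\lambda$ proves the first statement.

Since $x(j)\leq x(k)$ for $j\leq k$, the lemma also applies with $\theta=\mu$ and $C=x(k)$, and gives
\begin{equation*}
0\leq\frac{y(k)-x(k)}{k}\leq(m+1)\mu.
\end{equation*}
This ratio tends to $\lambda-a$ w.p.~1. By bounded convergence, so does its expected value $\mathsf{E}y(k)/k-a$.
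\end{proof}

Independence was used only to obtain $x(k)/k\to a$. Hence $y(k)/k\to\lambda$ for every arrival sequence with this property, whether random or not.

\section{Stochastic Dynamic Systems}
\label{S-systems}

Formula~\eqref{E-formula} is deduced in~\cite{KG} from a general statement on Lyapunov exponents, the last lemma of Section~4 there. To recover that statement as well, we repeat the comparison with one line for each state variable.

\subsection{Tropical Matrices}

Matrices have entries in $\mathbb{R}\cup\{-\infty\}$ and are multiplied by the rule $(\bm{A}\bm{B})_{ij}=\max_{l}(a_{il}+b_{lj})$. All scalar operations keep their ordinary meaning. The largest entry of $\bm{A}$ is denoted by $\|\bm{A}\|$, so that $\|\bm{A}\bm{B}\|\leq\|\bm{A}\|+\|\bm{B}\|$.

The graph of a square matrix $\bm{D}=(d_{ij})$ has an arc from $i$ to $j$ of weight $d_{ij}$ whenever $d_{ij}>-\infty$. The spectral radius $\rho(\bm{D})$ is the largest mean arc weight of a cycle in this graph, or $-\infty$ if there are no cycles.

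\subsection{Evaluation of the Lyapunov Exponent}

Let $\bm{D}$ be a constant matrix of order $n$, and consider the matrices
\begin{equation*}
\bm{A}(k)=
\begin{pmatrix}
\alpha_{k}&\bm{t}(k)\\
-\infty&\bm{D}
\end{pmatrix},
\qquad
\bm{A}_{k}=\bm{A}(1)\cdots\bm{A}(k),
\end{equation*}
where $\alpha_{k}$ is now a real RV of any sign, and $\bm{t}(k)=(t_{1}(k),\ldots,t_{n}(k))$ is a random row. Denote the column maxima of $\bm{A}_{k}$ by $u(k),v_{1}(k),\ldots,v_{n}(k)$, and set them to $0$ for $k=0$. The largest of them is $\|\bm{A}_{k}\|$, and the multiplication rule gives
\begin{equation}
\begin{aligned}
u(k)&=u(k-1)+\alpha_{k},\\
v_{j}(k)&=\max\Bigl(u(k-1)+t_{j}(k),\ \max_{i}\bigl(v_{i}(k-1)+d_{ij}\bigr)\Bigr).
\end{aligned}
\label{E-columns}
\end{equation}

\begin{theorem}
\label{T-matrix}
Suppose that each of the sequences $\alpha_{k}$ and $\tau_{k}=\max(0,\|\bm{t}(k)\|)$ is i.i.d.\ with finite mean, and let $a=\mathsf{E}\alpha_{1}$. Then $\|\bm{A}_{k}\|/k\to\max(a,\rho(\bm{D}))$ w.p.~1 and in $L^{1}$.
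\end{theorem}

\begin{proof}
The strong law of large numbers implies that $u(k)/k\to a$ and $\tau_{k}/k\to0$ w.p.~1. Fix a sample path on which both hold.

If $\rho(\bm{D})>-\infty$, take a cycle of mean weight $\rho(\bm{D})$, and add the inequalities $v_{j}(k)\geq v_{i}(k-1)+d_{ij}$ over its arcs. We see that the average of $v_{j}(k)$ over its vertices grows by at least $\rho(\bm{D})$ at each step. Thus, in all cases,
\begin{equation*}
\|\bm{A}_{k}\|\geq\max(u(k),k\rho(\bm{D})).
\end{equation*}

Take $\theta>\max(a,\rho(\bm{D}))$ and subtract $\theta$ from every arc weight, which makes all cycles negative. Let $p_{j}$ be the largest new weight of a walk ending at $j$, where the empty walk has weight $0$. This maximum exists, since deleting a cycle from a walk increases its weight. By definition, $p_{j}\geq0$ and $p_{i}+d_{ij}-\theta\leq p_{j}$.

Since $\theta>a$, there is a finite $C\geq0$ such that $u(k-1)+\tau_{k}\leq C+k\theta$ for all $k\geq1$. We claim that $v_{j}(k)\leq C+k\theta+p_{j}$ for all $j$ and $k$. This is true for $k=0$, and the induction step follows from~\eqref{E-columns}:
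\begin{equation*}
v_{j}(k)\leq C+k\theta+\max\Bigl(0,\ \max_{i}(p_{i}+d_{ij}-\theta)\Bigr)\leq C+k\theta+p_{j}.
\end{equation*}
Hence $\limsup\|\bm{A}_{k}\|/k\leq\theta$. Letting $\theta$ decrease to $\max(a,\rho(\bm{D}))$ and using the lower bound, we obtain convergence w.p.~1.

Finally, $u(k)\leq\|\bm{A}_{k}\|\leq\|\bm{A}(1)\|+\cdots+\|\bm{A}(k)\|$, so the absolute value of $\|\bm{A}_{k}\|/k$ is at most
\begin{equation*}
\max(0,\|\bm{D}\|)+\frac{1}{k}\sum_{i=1}^{k}|\alpha_{i}|+\frac{1}{k}\sum_{i=1}^{k}\tau_{i}.
\end{equation*}
Averages of identically distributed integrable RVs are uniformly integrable. Therefore so is the sequence $\|\bm{A}_{k}\|/k$, and its convergence w.p.~1 implies convergence in $L^{1}$.
\end{proof}

The lemma in~\cite{KG} also requires finite variances, sign conditions on the means and on $\rho(\bm{D})$, and that $\bm{D}$ (or, by a subsequent remark, a power of $\bm{D}$) have only finite entries. None of these conditions is needed here.

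\section{Example of Application}
\label{S-example}

A station that can charge only a limited number of BPs at once is suggested in~\cite{KG} for future study. Suppose that there are $r$ chargers, where $1\leq r\leq m$, and that BPs are charged in order of return. Let $z(k)$ be the epoch at which the $k$th charge ends, with $z(k)=0$ for $k\leq0$. This charge has its pack available at time $y(k-m)$ and a charger available at time $z(k-r)$. The second equation in~\eqref{E-model} is therefore replaced by
\begin{equation}
\begin{aligned}
z(k)&=\max(y(k-m),\,z(k-r))+c,\\
y(k)&=\max(x(k),\,y(k-1),\,z(k))+b.
\end{aligned}
\label{E-chargers}
\end{equation}

\begin{proposition}
For the model~\eqref{E-chargers}, the conclusions of Theorem~\ref{T-main} hold with
\begin{equation*}
\lambda=\max(a,b,(b+c)/m,c/r).
\end{equation*}
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{T-main} uses the recurrence for $y(k)$ only through Lemma~\ref{L-bounds}. It suffices to check that lemma with $\mu=\max(b,(b+c)/m,c/r)$.

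The three lower bounds on $y(k)$ remain valid, and we also have $y(k)\geq z(k)\geq\lceil k/r\rceil c$. This gives~\eqref{I-lower}. For~\eqref{I-upper}, we add the inequality $z(j)+b\leq L(j)$ to the induction hypothesis. It holds for $1-m\leq j\leq0$, since then $L(j)\geq\theta\geq b$. For $j\geq1$, we have
\begin{equation*}
z(j)+b\leq\max(L(j)-m\theta+b+c,\ L(j)-r\theta+c)\leq L(j).
\end{equation*}
The bounds on $x(j)+b$ and $y(j-1)+b$ are unchanged, and so $y(j)\leq L(j)$.
\end{proof}

Thus the least possible mean cycle time, $\max(a,b)$, is attained exactly when $m\geq(b+c)/\max(a,b)$ and $r\geq c/\max(a,b)$. For the values $a=25$, $b=5$, and $c=100$ used in~\cite{KG}, this takes five BPs and four chargers.

\section{Conclusions}
\label{S-conclusions}

We have obtained the mean cycle time of the BSCS by comparing its departure epochs with a line of any slope greater than $\lambda$. The strong law of large numbers places the arrivals below such a line, and an induction carries the bound over to the departures. The same argument gives the Lyapunov exponent of the block triangular systems of~\cite{KG} under weaker assumptions, and covers a limited number of chargers.

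The method depends on the swapping and charging times being constant, and so it does not replace the general theory of~\cite{Baccelli,BL,Merlet}. In particular, it gives no exact formula for a station with random charging times, which remains a natural subject for further work.

\begin{thebibliography}{99}

\bibitem{Baccelli}
F.~Baccelli.
Ergodic theory of stochastic Petri networks.
\emph{Ann. Probab.}, 20(1):375--396, 1992.

\bibitem{BCOQ}
F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat.
\emph{Synchronization and Linearity: An Algebra for Discrete Event Systems}.
Wiley, Chichester, 1992.

\bibitem{BL}
F.~Baccelli and Z.~Liu.
On a class of stochastic recursive sequences arising in queueing theory.
\emph{Ann. Probab.}, 20(1):350--374, 1992.

\bibitem{Chang}
C.-S. Chang.
Stability, queue length, and delay of deterministic and stochastic queueing networks.
\emph{IEEE Trans. Automat. Control}, 39(5):913--931, 1994.

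\bibitem{Cruz}
R.~L. Cruz.
A calculus for network delay, Part~I: Network elements in isolation.
\emph{IEEE Trans. Inform. Theory}, 37(1):114--131, 1991.

\bibitem{Kingman}
J.~F.~C. Kingman.
Subadditive ergodic theory.
\emph{Ann. Probab.}, 1(6):883--899, 1973.

\bibitem{Krivulin}
N.~K. Krivulin.
Evaluation of Lyapunov exponent in generalized linear dynamical models of queueing networks.
In \emph{Proc. MATHMOD 09 Vienna}, pages 706--717. ARGESIM, Vienna, 2009. arXiv:1212.6069.

\bibitem{KG}
N.~Krivulin and A.~Garg.
Tropical modeling of battery swapping and charging station.
\emph{Mathematics}, 12(5):644, 2024. arXiv:2401.09201.

\bibitem{KN}
N.~K. Krivulin and V.~B. Nevzorov.
On evaluation of the mean service cycle time in tandem queueing systems.
Nova Science Publishers, Huntington, NY, 2001, pages 145--155. arXiv:1212.5309.

\bibitem{Merlet}
G.~Merlet.
Cycle time of stochastic max-plus linear systems.
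\emph{Electron. J. Probab.}, 13:322--340, 2008. arXiv:0712.2559.

\bibitem{Reiter}
R.~Reiter.
Scheduling parallel computations.
\emph{J. ACM}, 15(4):590--599, 1968.

\bibitem{Tan}
X.~Tan, B.~Sun, Y.~Wu, and D.~H.~K. Tsang.
Asymptotic performance evaluation of battery swapping and charging station for electric vehicles.
arXiv:1707.07175, 2017.

\end{thebibliography}

\end{document}
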